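\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{stat}[thm]{Statement}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\WE}{\mathit{WE}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{A nearest point proof of the distance theorem in convex
multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A distance theorem tells how much a well--conditioned problem
can be perturbed and still be well--conditioned. Bianchi, Miglierina,
Molho and Pini stated such a theorem for the weakly efficient set of a
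convex $C^{1,1}$ multiobjective problem, and approached it through fixed
points of set--valued contractions. We show by an example that the
statement, as printed in their arXiv paper, is false: the condition
number has to be evaluated at the tilts produced by the perturbation,
and not only at the zero tilt. With this correction we give a short
self--contained proof of the theorem and of its estimate. The proof takes
one nearest point in the graph of the solution map. It needs no fixed
point theorem, iteration, variational principle or multiplier rule, and
the solutions may lie on the boundary. The original estimate follows for
every objective function and every admissible tilt radius for which it is
true. It also follows for all perturbations that are stationary on the
solution set.
\end{abstract}

\begin{quote}
{\small\textbf{Key words.} Condition number; distance to
ill--conditioning; weakly efficient solution; tilt perturbation.}

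{\small\textbf{Mathematics subject classification.} 49K40, 90C29, 90C31}
\end{quote}

\section{Introduction}

A condition number of an optimization problem answers two questions of
sensitivity analysis. It gives the rate at which the solutions move with
the data, and its reciprocal gives a margin within which the data can be
changed while that rate stays finite. Results of the second kind are
called distance theorems. Their model is the Eckart--Young theorem on the
distance from a matrix to the singular ones.

Renegar \cite{Ren} developed this point of view for linear programming,
and Zolezzi \cite{Zol} for the minimization of a $C^{1,1}$ function under
linear, or tilt, perturbations. Bianchi, Miglierina, Molho and Pini
\cite{BMMP} took it up for convex multiobjective problems, whose
solutions are seldom unique. Their global condition number $c^*(f)$ is
the Lipschitz modulus of the weakly efficient set at the zero tilt. Their
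main result, Theorem 4.9, concerns a convex function $g$ obtained by
adding the same function $h$ to every component of $f$. It asserts that
$c^*(g)$ is finite if $\nabla h$ is small and has Lipschitz constant less
than $1/c^*(f)$. (All our references to \cite{BMMP} are to the arXiv text
of January 2012; we have not examined the journal version.)

This assertion cannot be proved as it stands, since it fails for
$f(x)=-\cos x$ on $[-1,1]$. The reason is that a solution $x$ for $g$ is a
solution for $f$ tilted by $-\nabla h(x)$, and $c^*(f)$ does not control
the conditioning at that tilt. We prove the theorem with the condition
number taken at these tilts. The result contains what the argument of
\cite{BMMP} gives once its constant is corrected.

Our main aim is a proof with as few ingredients as possible. The result
belongs to the family of the Lyusternik--Graves and Milyutin perturbation
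theorems, for which two methods are standard. The first is iteration,
often in the form of a fixed point theorem; see \cite{DH,DF} and the
inverse map results of \cite{BKP}. In \cite{BMMP} a multiplier rule turns
the solutions into fixed points of a set--valued contraction, to which
the theorems of Nadler \cite{Nad} and Lim \cite{Lim} are applied. The
second method derives a regularity criterion from Ekeland's principle,
and the perturbation theorem from the criterion; see Ioffe
\cite[Theorem 3.1 and Section 4.1]{Iof} and also \cite[Theorem 7]{IZ}. To
use it here one must also pass from the regularity of an optimality
system to a Hausdorff estimate for the whole solution set.

Our argument is closest to the second method. From it we borrow the use
of a weighted distance on the graph and of a single correction step, a
step which goes back to Lyusternik and Graves. It is also known that in
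finite dimension a penalized minimization can replace Ekeland's principle
\cite{HU}. The simplification here is to choose the weights so that the
nearest point of the graph is itself the solution we are looking for. One
inequality then shows that it is a solution, and its minimality is the
required Hausdorff estimate. No intermediate theorem is needed.

Section 2 fixes the notation and recalls the statement of \cite{BMMP}.
Section 3 gives the counterexample and the corrected constant. Section 4
contains the distance theorem and its consequences. The complete proof
consists of Lemma \ref{lem} and the two steps of Theorem \ref{main}.

\section{Notations and preliminaries}

Throughout, $B$ is the closed Euclidean ball of $\R^n$ with center $0$
and radius $r>0$. For nonempty compact sets $A,C\subset\R^n$ we write
$d(x,A)=\min_{a\in A}\|x-a\|$ and
\[
d_H(A,C)=\max\Big\{\max_{a\in A}d(a,C),\ \max_{c\in C}d(c,A)\Big\}.
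\]
The graph of a set--valued map $T$ is $\gph T=\{(p,x):x\in T(p)\}$. The
least Lipschitz constant of a map $T$ on a set $A$ is denoted by
$\lip(T;A)$; if $T$ is set--valued, it refers to $d_H$.

\subsection{Parametric multiobjective problems}

A continuous function $f:B\to\R^m$ is in $\mathcal{C}^{1,1}(B)$ if its
components are differentiable on $\inte B$ and their gradients have
Lipschitz extensions to $B$. By continuity, the formula
\[
f_i(z)-f_i(x)=\int_0^1\langle\nabla f_i(x+t(z-x)),z-x\rangle\,dt
\]
holds for all $x,z\in B$. Hence $\langle\nabla f_i(x),z-x\rangle$ is the
one--sided derivative of $f_i$ at $x$ in the direction $z-x$, at boundary
points too. We call $f$ convex if all its components are convex.

For $p\in\R^n$, the tilted function $f^p$ has components
$f_i^p(x)=f_i(x)-\langle p,x\rangle$. Its weakly efficient set is
\[
\WE_f(p)=\{x\in B:\ \text{no $z\in B$ satisfies $f_i^p(z)<f_i^p(x)$ for
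all $i$}\}.
\]
This set is compact. It is nonempty because it contains the minimizers of
$f_1^p$.

As in \cite{BMMP}, the perturbations of $f$ are the members of
\[
P_f=\{f+h\mathbf{e}:\ h:B\to\R,\ h\in\mathcal{C}^{1,1}(B)\},
\qquad \mathbf{e}=(1,\dots,1).
\]
For $g=f+h\mathbf{e}$, the pseudodistance used there reduces to
\[
d^*(f,g)=\lip(\nabla h;B).
\]

\subsection{Condition number for multiobjective problems}

\begin{defn}[\cite{BMMP}]
The \emph{condition number} of $f\in\mathcal{C}^{1,1}(B)$ is
\[
c^*(f)=\limsup_{p,q\to0,\ p\ne q}
\frac{d_H(\WE_f(p),\WE_f(q))}{\|p-q\|}.
\]
The class $W_1^*$ of well--conditioned functions consists of the convex
$f\in\mathcal{C}^{1,1}(B)$ with $c^*(f)<+\infty$.
\end{defn}

The main result of \cite{BMMP}, with its standing assumption made
explicit, is the following assertion.

\begin{stat}[{\cite[Theorem 4.9]{BMMP}}]\label{printed}
Let $f\in W_1^*$, and let $\delta_f>0$ be such that
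$\WE_f(p)\subset\inte B$ for $\|p\|<\delta_f$. Suppose that
$g=f+h\mathbf{e}\in P_f$ satisfies
\begin{itemize}
\item[i)] $g$ is convex and $\WE_g(0)\subset\inte B$;
\item[ii)] $\max_B\|\nabla h\|<\delta_f$;
\item[iii)] $d^*(f,g)<1/c^*(f)$.
\end{itemize}
Then $g\in W_1^*$.
\end{stat}

The argument given for it ends with the estimate
\begin{equation}\label{old}
c^*(g)\le\frac{c^*(f)}{1-c^*(f)\,d^*(f,g)}.
\end{equation}

\section{Condition number: the effect of a tilt}

Statement \ref{printed} fails even for a smooth, strongly convex $f$, and
no choice of $\delta_f$ repairs it.

\begin{example}\label{ex}
Let $B=[-1,1]$ and $f_i(x)=-\cos x$ for $i=1,\dots,m$. When all the
components are equal, the weakly efficient points are the ordinary
minimizers. Thus $\WE_f(p)=\{\arcsin p\}$ for $|p|\le\sin1$, so that
$c^*(f)=1$ and the admissible values of $\delta_f$ are those in
$(0,\sin1]$. Fix any of them, take $0<\alpha<\beta<\arcsin\delta_f$, and
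put
\[
P(t)=\min\{\max\{t,\alpha\},\beta\},\qquad
h(x)=-\int_0^x\sin P(t)\,dt.
\]
The components of $g=f+h\mathbf{e}$ have derivative $\sin x-\sin P(x)$,
which is nondecreasing and vanishes exactly on $[\alpha,\beta]$. So $g$
is convex and $\WE_g(0)=[\alpha,\beta]\subset\inte B$. Moreover,
\[
\max_B|h'|=\sin\beta<\delta_f,\qquad
d^*(f,g)=\cos\alpha<1=\frac1{c^*(f)}.
\]
Hence i), ii) and iii) hold. For every $p>0$, however, $g_i^p$ is
strictly decreasing on $[-1,\beta]$. Therefore
$\WE_g(p)\subset[\beta,1]$ and
$d_H(\WE_g(p),\WE_g(0))\ge\beta-\alpha$. It follows that
$c^*(g)=+\infty$.
\end{example}

The gap is in Step 1 of the proof in \cite{BMMP}. A Lipschitz constant of
$\WE_f$ on a small ball about $0$ is applied there to the parameters
$p-\nabla h(x)$, which are only known to have norm less than $\delta_f$.
What is needed is the conditioning of $f$ at nonzero tilts $a$. Since
$\WE_{f^a}(p)=\WE_f(a+p)$, it is measured by
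\begin{equation}\label{tilt}
c^*(f^a)=\limsup_{p,q\to a,\ p\ne q}
\frac{d_H(\WE_f(p),\WE_f(q))}{\|p-q\|}.
\end{equation}

\begin{defn}
For $\delta>0$ we set $c^*_\delta(f)=\sup_{\|a\|<\delta}c^*(f^a)$.
\end{defn}

By \eqref{tilt},
\[
c^*(f)\le c^*_\delta(f)\le\lip(\WE_f;\{p:\|p\|<\delta\}).
\]
The last quantity, with $\delta=\delta_f$, is the constant with which the
contraction argument of \cite{BMMP} is valid. It tends to $c^*(f)$ as
$\delta\downarrow0$, by the definition of an upper limit. Consequently,
\begin{equation}\label{limit}
\lim_{\delta\downarrow0}c^*_\delta(f)=c^*(f).
\end{equation}

\section{Condition number: the global distance theorem}

Convexity enters the proof only through the next lemma. Formula
\eqref{shift} corresponds to Lemma 4.8 of \cite{BMMP}. We obtain it from
the classical variational inequality for weak efficiency (see, e.g.,
\cite{LKLY}), which involves no multipliers and holds on all of $B$.

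\begin{lem}\label{lem}
Let $f\in\mathcal{C}^{1,1}(B)$ and $g=f+h\mathbf{e}\in P_f$ be convex.
Then $\gph\WE_g$ is closed and, for all $x\in B$ and $p\in\R^n$,
\begin{equation}\label{shift}
x\in\WE_g(p)\iff x\in\WE_f(p-\nabla h(x)).
\end{equation}
\end{lem}

\begin{proof}
A point $x\in B$ belongs to $\WE_g(p)$ if and only if
\[
\max_i\,\langle\nabla g_i(x)-p,z-x\rangle\ge0
\qquad\text{for every }z\in B.
\]
Indeed, if the maximum is nonnegative, convexity gives
$g_i^p(z)\ge g_i^p(x)$ for some $i$. If it is negative, a short step from
$x$ towards $z$ decreases every $g_i^p$. This condition is closed in
$(p,x)$. The same criterion applies to $f$, and
$\nabla g_i(x)-p=\nabla f_i(x)-(p-\nabla h(x))$ gives \eqref{shift}.
\end{proof}

Our main result is the corrected distance theorem.

\begin{thm}\label{main}
Let $f\in\mathcal{C}^{1,1}(B)$ and $g=f+h\mathbf{e}\in P_f$ be convex.
Suppose that
\[
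\kappa=\sup\{c^*(f^a):\ a=-\nabla h(x),\ x\in\WE_g(0)\}
\]
is finite and that $\kappa\,d^*(f,g)<1$. Then $g\in W_1^*$, and
\[
c^*(g)\le\frac{\kappa}{1-\kappa\,d^*(f,g)}.
\]
\end{thm}

\begin{proof}
Put $L=d^*(f,g)$ and fix $K>\kappa$ with $KL<1$.

\emph{Step 1.} There is $\varepsilon>0$ such that
\begin{equation}\label{step}
d\big(y,\WE_f(q-\nabla h(y))\big)<K\|u-q\|
\end{equation}
whenever $\|u\|,\|q\|<\varepsilon$, $u\ne q$ and $y\in\WE_g(u)$.

Otherwise \eqref{step} fails along sequences $u_s,q_s\to0$ with
$u_s\ne q_s$ and $y_s\in\WE_g(u_s)$. Since $B$ is compact and the graph
is closed, we may assume that $y_s\to\bar x\in\WE_g(0)$. The parameters
$u_s-\nabla h(y_s)$ and $q_s-\nabla h(y_s)$ differ by $u_s-q_s$, and both
tend to $a=-\nabla h(\bar x)$. Also $y_s\in\WE_f(u_s-\nabla h(y_s))$ by
\eqref{shift}. Thus \eqref{tilt} gives $c^*(f^a)\ge K>\kappa$, a
contradiction.

\emph{Step 2.} Let $\|p\|,\|q\|<\varepsilon/3$ and $x\in\WE_g(p)$. Choose
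a point $(u,y)$ of the closed set $\gph\WE_g$ that minimizes
\[
\Phi(u,y)=K\|u-q\|+(1-KL)\|y-x\|.
\]
It exists because $\Phi$ is the distance from $(q,x)$ in a norm of
$\R^{2n}$. Comparison with $(p,x)$ gives
\begin{equation}\label{compare}
K\|u-q\|+(1-KL)\|y-x\|\le K\|p-q\|.
\end{equation}
In particular, $\|u\|\le\|q\|+\|p-q\|<\varepsilon$.

We claim that $u=q$. If not, \eqref{step} provides
$z\in\WE_f(q-\nabla h(y))$ with $\|z-y\|<K\|u-q\|$. By \eqref{shift},
$z\in\WE_g(v)$ for $v=q+\nabla h(z)-\nabla h(y)$. But then
\begin{align*}
\Phi(v,z)&\le KL\|z-y\|+(1-KL)\big(\|z-y\|+\|y-x\|\big)\\
&=\|z-y\|+(1-KL)\|y-x\|<\Phi(u,y),
\end{align*}
contrary to minimality.

Hence $y\in\WE_g(q)$, and \eqref{compare} yields
\[
d(x,\WE_g(q))\le\frac{K}{1-KL}\,\|p-q\|.
\]
Since $x\in\WE_g(p)$ is arbitrary and $p,q$ can be interchanged,
$c^*(g)\le K/(1-KL)$. Let $K\downarrow\kappa$.
\end{proof}

The rest of the section compares Theorem \ref{main} with Statement
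\ref{printed}. First we keep assumption ii) and correct the constant in
iii).

\begin{cor}\label{ball}
Let $f\in\mathcal{C}^{1,1}(B)$ be convex, and let $\delta>0$ be such that
$c^*_\delta(f)<+\infty$. Suppose that $g=f+h\mathbf{e}\in P_f$ satisfies
\begin{itemize}
\item[a)] $g$ is convex;
\item[b)] $\max_B\|\nabla h\|<\delta$;
\item[c)] $c^*_\delta(f)\,d^*(f,g)<1$.
\end{itemize}
Then $g\in W_1^*$, and
\begin{equation}\label{new}
c^*(g)\le\frac{c^*_\delta(f)}{1-c^*_\delta(f)\,d^*(f,g)}.
\end{equation}
In particular, if $f\in W_1^*$, $\ell\ge0$ and $\ell\,c^*(f)<1$, there is
$\delta=\delta(f,\ell)>0$ such that a), b) and $d^*(f,g)\le\ell$ imply
$g\in W_1^*$.
\end{cor}

\begin{proof}
By b), $\kappa\le c^*_\delta(f)$, so Theorem \ref{main} gives
\eqref{new}. For the last assertion, use \eqref{limit} to choose $\delta$
with $c^*_\delta(f)<+\infty$ and $\ell\,c^*_\delta(f)<1$.
\end{proof}

Thus the whole range $d^*(f,g)<1/c^*(f)$ is covered, provided that the
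bound in ii) may depend on the margin in iii). Example \ref{ex} shows
that this dependence cannot be avoided.

\begin{rem}\label{sharp}
For each pair $(f,\delta_f)$ as in Statement \ref{printed}, the constant
$c^*_{\delta_f}(f)$ in \eqref{new} is the least possible. Suppose that a
finite $C$ satisfies $c^*(g)\le C/(1-C\,d^*(f,g))$ for all $g\in P_f$
with i), ii) and $C\,d^*(f,g)<1$. For $\|a\|<\delta_f$, the function
$g=f^a$ satisfies i) and ii), and $d^*(f,g)=0$. So $c^*(f^a)\le C$, and
therefore $c^*_{\delta_f}(f)\le C$.

In particular, if \eqref{old} is true for all $g$ satisfying i)--iii),
then $c^*_{\delta_f}(f)=c^*(f)$. In that case Corollary \ref{ball} gives
Statement \ref{printed} and \eqref{old} exactly as printed.

The threshold in c) cannot be raised in general either. In Example
\ref{ex} we have $c^*_{\delta_f}(f)=(1-\delta_f^2)^{-1/2}$. The functions
$g$ constructed there are ill--conditioned, and
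$c^*_{\delta_f}(f)\,d^*(f,g)\to1$ as $\alpha\uparrow\arcsin\delta_f$.
\end{rem}

One can also keep iii) and change ii). The pointwise distance theorem
\cite[Theorem 3.9]{BMMP} assumes that $\nabla h$ vanishes at the solution
under study. The global form of that assumption restores \eqref{old} for
every $f\in W_1^*$.

\begin{cor}\label{stationary}
Let $f\in W_1^*$, and let $g=f+h\mathbf{e}\in P_f$ be convex, with
$c^*(f)\,d^*(f,g)<1$. If $\nabla h$ vanishes on $\WE_g(0)$, or if it
vanishes on $\WE_f(0)$, then $g\in W_1^*$ and \eqref{old} holds.
\end{cor}

\begin{proof}
In the first case $\kappa=c^*(f)$, and Theorem \ref{main} applies. We
reduce the second case to the first by proving that $\WE_g(0)$ is
contained in $W=\WE_f(0)$.

Put $L=d^*(f,g)$ and fix $K>c^*(f)$ with $KL<1$. Choose $\eta>0$ such
that $d_H(\WE_f(p),W)\le K\|p\|$ for $\|p\|\le L\eta$. Since $\nabla h=0$
on $W$, we have $\|\nabla h(y)\|\le L\,d(y,W)$ on $B$. If $y\in\WE_g(0)$
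and $d(y,W)<\eta$, then \eqref{shift} gives
\[
d(y,W)\le K\|\nabla h(y)\|\le KL\,d(y,W).
\]
So $d(\cdot,W)$ takes no value in $(0,\eta)$ on $\WE_g(0)$.

Now let $x\in\WE_g(0)$. Separating the disjoint convex sets
$g(B)+\R^m_+$ and $g(x)-\inte\R^m_+$, we find $\lambda_i\ge0$ with
$\sum_i\lambda_i=1$ such that $x$ minimizes $\sum_i\lambda_ig_i$ on $B$.
Let $w$ minimize $\sum_i\lambda_if_i$ on $B$. Then $w\in W$, so the two
convex sums have the same gradient at $w$, and $w$ minimizes
$\sum_i\lambda_ig_i$ as well. The segment $[w,x]$ thus consists of
minimizers of this sum, and lies in $\WE_g(0)$. On it the continuous
function $d(\cdot,W)$ vanishes at $w$ and omits $(0,\eta)$. Hence it
vanishes at $x$, that is, $x\in W$.
\end{proof}

\section{Conclusions}

The global distance theorem of \cite{BMMP} is false in its printed form,
and it becomes true when the condition number is evaluated at the tilts
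that the perturbation produces. Its proof then requires only the identity
\eqref{shift}, one convergent subsequence and one nearest point. The
interiority assumptions disappear, and by Remark \ref{sharp} no valid
estimate of the form \eqref{old} is lost.

The argument uses compactness, so it does not replace the methods based
on completeness in infinite dimension. Like the argument of \cite{BMMP},
it also requires the same perturbation in every component, since
otherwise \eqref{shift} is not available.

\end{document}
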